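\documentclass[aps,onecolumn,nofootinbib]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\id}{\mathbf{1}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}

\begin{document}
\title{Confidence Polytopes of Optimal Size in Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Confidence polytopes express the outcome of quantum state tomography as a list of linear constraints that the unknown state satisfies with probability at least $1-\eps$. The construction of Wang, Scholz and Renner has one facet per measurement outcome and comes without a bound on its size. Here we construct confidence polytopes with a prescribed number $N$ of facets and determine, up to a universal constant, how small such polytopes can be. In dimension $d$, the answer is governed by the quantity $d^2\log(N/\eps)/\log(N/d^2)$. In particular, $d^4/\eps$ facets suffice to match the best confidence region of any shape, up to a constant factor in linear size, unless $\eps$ is exponentially small in $d$. This holds for every informationally complete measurement, at every sample size, and locally around every state, including pure ones. For Pauli measurements, the gain over the earlier polytopes is exponential in the number of qubits.
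\end{abstract}

\maketitle

\section{Introduction}

\emph{Quantum State Tomography (QST)} reconstructs the state $\rho$ of a $d$-dimensional system from the outcomes of repeated measurements. Since the data are finite, the reconstruction needs an accompanying statement about its accuracy. A Bayesian \emph{credibility region} makes such a statement relative to a prior. A \emph{confidence region} needs no prior: whatever $\rho$ is, the region contains it with probability at least $1-\eps$.

Several constructions of confidence regions are known. Christandl and Renner enlarge credibility regions~\cite{CR}, and Blume-Kohout uses likelihood ratios~\cite{BK12}. Their proofs lose a factor in $\eps$ that is polynomial in the sample size, with degree of order $d^2$. (A bound that does not depend on the sample size is announced in~\cite{BK12} without proof.) Sequential constructions based on test martingales have appeared recently~\cite{CBS,LiTseng}. A second family consists of norm balls around least-squares estimates~\cite{STM,GKKT,GK}. For highly symmetric measurements, the ellipsoids of de Gois and Kleinmann~\cite{GK} have the optimal worst-case order. Their shape and radius are fixed in advance, however, so they cannot profit from states that are easier to estimate.

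The \emph{confidence polytopes} of Wang, Scholz and Renner~\cite{WSR} form a third family. Theorem~1 of~\cite{WSR} bounds the probability of each measurement outcome from above and shows that the resulting half-spaces intersect in a confidence region. These polytopes did well in a numerical comparison~\cite{AKS} and have been extended to quantum processes~\cite{KNF}. As noted in~\cite{GK}, they have no guarantee of tightness and may have very many facets. Further facets can be obtained by grouping outcomes, and the choice that minimises the size was left open in~\cite[Appendix~B]{WSR}.

Two results from classical statistics come close to this problem. Juditsky and Nemirovski~\cite{JN} design the facets of a confidence polytope so as to obtain estimates that are worst-case optimal up to logarithmic factors. Compton \emph{et al.}~\cite{CLMQZ} bound the local entropy of mixture models and obtain an estimator with optimal error in Hellinger distance. This points to a Hellinger ball as the ideal region. Enclosing a ball in a polytope is expensive, though. In dimension $D$, a polytope with polynomially many facets that contains a Euclidean ball exceeds it in linear size by a factor of order at least $\sqrt{D/\log D}$~\cite{Gluskin}.

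In this paper we show that confidence polytopes can avoid this loss. We construct polytopes with $N$ facets, where $N$ is unrelated to the number of outcomes, and bound their size at every state and every sample size. Matching lower bounds give the optimal trade-off between size and number of facets, and show that polynomially many facets are enough to compete with regions of arbitrary shape. To our knowledge, these are the first confidence polytopes with either property.

Section~\ref{sec_construction} gives the construction and the main result, Theorem~\ref{main}. Section~\ref{sec_optimal} contains the lower bounds. Section~\ref{sec_comparison} quantifies the gain over earlier regions, and Section~\ref{sec_discussion} discusses limitations. All proofs are in the appendices.

\section{Construction of the Polytopes}\label{sec_construction}

Let $\cS$ be the set of density operators in dimension $d\ge2$, and put $m=d^2$ and $D=d^2-1$. We measure $2n$ independent copies of $\rho\in\cS$ with an informationally complete Positive-Operator Valued Measure (POVM) that has nonzero elements $E_1,\dots,E_k$. Randomly chosen measurement settings count as one POVM. We write $p_i(\sigma)=\tr(E_i\sigma)$. Logarithms are natural, and $c$ and $C$ denote positive universal constants whose values may change from line to line.

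We measure a region $R\subseteq\cS$ by its \emph{linear size},
\[
\size(R)=\vol(R)^{1/D},
\]
where $\vol$ is the $D$-dimensional Hilbert-Schmidt volume. Our reference regions are the Hellinger balls
\[
B_r(\rho)=\{\sigma\in\cS:\ n\,h^2(\sigma,\rho)\le r\},\qquad
h^2(\sigma,\rho)=\sum_i\Bigl(\sqrt{p_i(\sigma)}-\sqrt{p_i(\rho)}\Bigr)^2 .
\]
The function $h^2(\cdot,\rho)$ is convex and vanishes at $\rho$. Hence these balls are convex, and
\begin{equation}\label{doubling}
\size B_{sr}(\rho)\le s\,\size B_r(\rho)\qquad(s\ge1).
\end{equation}

Fix $0<\eps<1$ and a number of facets $N\ge17d^2$, and set
\begin{equation}\label{params}
\ell=\log\frac N\eps,\qquad b=\min\Bigl\{\log\frac N{d^2},\,d\Bigr\},\qquad r=\frac{d^2\,\ell}{b}.
\end{equation}
The first $n$ outcomes will determine the orientation of the facets, and the last $n$ their position. There are three steps.

\emph{Step 1: pilot estimate.} Let $L$ be the likelihood function of the first $n$ outcomes. Form the Bayesian mean estimate~\cite{BK10} for the Hilbert-Schmidt prior,
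\[
\bar\rho=\frac{\int_\cS\sigma\,L(\sigma)\,d\sigma}{\int_\cS L(\sigma)\,d\sigma},
\]
and the counts $\bar\mu_i=n\,p_i(\bar\rho)$ that it predicts. These are positive because $\bar\rho$ has full rank.

\emph{Step 2: weights.} Regard Hermitian operators as vectors in $\R^m$ with the Hilbert-Schmidt inner product. For positive weights $w_i$, let $F_w=\sum_iE_iE_i^{\mathsf T}/w_i$, an $m\times m$ matrix. Choose $w$ to
\begin{equation}\label{program}
\text{minimise}\quad\log\det F_w+\frac mr\sum_iw_i\qquad\text{subject to}\quad w_i\ge\bar\mu_i\ \text{ for all } i,
\end{equation}
and put $a_i=F_w^{-1/2}E_i/w_i\in\R^m$.

\emph{Step 3: facets.} Let $n_1,\dots,n_k$ be the counts of the last $n$ outcomes. To each $v\in\R^k$ we associate the half-space
\begin{equation}\label{facet}
\Gamma_v=\Bigl\{\sigma\in\cS:\ \sum_ie^{v_i}\tr(E_i\sigma)\ \ge\ \Bigl(\frac\eps N\Bigr)^{1/n}\exp\Bigl(\frac1n\sum_in_iv_i\Bigr)\Bigr\}.
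\end{equation}
Draw $M=\lfloor(N-1)/2\rfloor$ independent centred Gaussian vectors $g_j\in\R^m$ with covariance $(\ell/m)\id$, and define
\begin{equation}\label{polytope}
\Gamma=\Gamma_{v^{(0)}}\cap\bigcap_{j=1}^M\bigl(\Gamma_{v^{(j)}}\cap\Gamma_{-v^{(j)}}\bigr),\qquad
v^{(0)}_i=-\frac rm|a_i|^2,\qquad v^{(j)}_i=g_j\cdot a_i .
\end{equation}
As in~\cite{WSR}, the region is the part of the state space cut out by finitely many linear inequalities. We call such a region a polytope with $N$ facets if there are at most $N$ inequalities.

\begin{theorem}\label{main}
For every informationally complete POVM, every $n\ge1$, $0<\eps<1$ and $N\ge17d^2$, and every $\rho\in\cS$, the polytope $\Gamma$ has the following properties, with $r$ as in~\eqref{params}.
\begin{enumerate}
\item[(i)] It is a confidence region: $\Pr[\rho\in\Gamma]\ge1-\eps$.
\item[(ii)] Its mean size, over the data and the vectors $g_j$, satisfies $\E\size\Gamma\le C\size B_r(\rho)$.
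\item[(iii)] If $N\ge3000d^2$ and $0<\eta<1$, then $\Gamma\subseteq B_{Cr/\eta}(\rho)$ with probability at least $1-\eta-e^{-d^2}$.
\end{enumerate}
\end{theorem}

\begin{proof} This is shown in Appendix~\ref{appA}. \end{proof}

Inequality~\eqref{facet} is a Chernoff bound. If $v$ has a single nonzero entry, which is negative, then optimising that entry gives a facet of~\cite{WSR}. The improvement thus lies in the choice of $v$. Weights proportional to the outcome probabilities give the linear estimator of least variance~\cite{DP}, but they let a single rare outcome have a very large effect. The program~\eqref{program} limits this effect by adding at most $r$ fictitious counts in total, however large $k$ is. It is a variant of the determinant optimisation behind Lewis weights~\cite{Lewis}. The random directions then exploit a known property of Gaussian polytopes~\cite{Gluskin,LPRT}: their radius decreases by a factor $\sqrt{\log(N/D)}$ as facets are added. This offsets the factor $\sqrt{\log(N/\eps)}$ caused by the union bound. Random facet directions are also used in~\cite{JN}.

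Part (i) holds conditionally on the first $n$ outcomes and on the $g_j$. Numerical errors in Steps~1 and~2 therefore cannot affect the confidence level. The pilot is the mean of a log-concave density, which can be approximated in randomised polynomial time~\cite{LV}, and \eqref{program} is a convex program.

The facets of~\cite{WSR} can be kept as well, without lowering the confidence level. To state this, let $f_i$ be the frequencies among all $2n$ outcomes, let $\eps_i>0$ sum to $\eps$, and let $\mathrm{kl}$ be the binary relative entropy. The polytope $\Gamma^{\rm WSR}$ of~\cite{WSR} consists of the states $\sigma$ such that, for each $i$, either $p_i(\sigma)\le f_i$ or $2n\,\mathrm{kl}(f_i\|p_i(\sigma))\le\log(1/\eps_i)$.

\begin{corollary}\label{nested}
In the definition of $\Gamma^{\rm WSR}$, replace $\eps_i$ by $3\eps_i/4$ for those outcomes that were never observed. Intersect the result with the polytope~\eqref{polytope} constructed for $\eps/4$. This is a confidence region with confidence level $1-\eps$.
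\end{corollary}

Whenever every outcome has occurred, this region is contained in $\Gamma^{\rm WSR}$. It also inherits the size bounds of Theorem~\ref{main}.

\section{Optimality of the Polytopes}\label{sec_optimal}

A confidence region can be tailored to perform well at one particular state. We therefore compare regions by their largest mean size in a small neighbourhood of a state. The competing regions may be randomised and may use all $2n$ outcomes in any way.

\begin{theorem}\label{lower}
Consider any informationally complete POVM, and let $\eps\le1/20$.
\begin{enumerate}
\item[(i)] For every $n$ and $\rho$, every confidence region $R$ with confidence level $1-\eps$ satisfies
\[
\sup_{\sigma\in B_{d^2}(\rho)}\E_\sigma\size R\ \ge\ c\,\size B_{d^2}(\rho).
\]
\item[(ii)] Let $17d^2\le N\le e^{5d}$, and for each $n$ let $R_n$ be a confidence polytope with $N$ facets and confidence level $1-\eps$. For every $\rho$ of full rank and every neighbourhood $U$ of $\rho$,
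\[
\liminf_{n\to\infty}\ \frac{\sup_{\sigma\in U}\E_\sigma\size R_n}{\size B_r(\rho)}\ \ge\ c,
\]
with $r$ as in~\eqref{params}.
\end{enumerate}
\end{theorem}

\begin{proof} This is shown in Appendix~\ref{appB}. \end{proof}

By part (ii), the dependence of Theorem~\ref{main} on $N$, $d$ and $\eps$ is optimal in this range, for each POVM separately. With $O(d^2)$ facets, for example, a loss of order $\sqrt{\log d}$ in size is unavoidable. For fixed $\eps$ and $\delta>0$, the loss becomes a constant once $N\ge d^{2+\delta}$. The following version has a constant that is also independent of $\eps$.

\begin{corollary}\label{optimal}
Let $e^{-5d}\le\eps\le1/20$ and $N=\lceil d^4/\eps\rceil$. For every informationally complete POVM, every $n$, every $\rho\in\cS$, and every confidence region $R$ with confidence level $1-\eps$,
\[
\sup_{\sigma\in B_{d^2}(\rho)}\E_\sigma\size\Gamma\ \le\ C\sup_{\sigma\in B_{d^2}(\rho)}\E_\sigma\size R .
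\]
\end{corollary}

Theorem~\ref{main}(iii) also controls distances. For the POVM of a projective $4$-design, $\|\sigma-\rho\|_1\le3\sqrt d\,\sum_i|p_i(\sigma)-p_i(\rho)|$~\cite{MWW}, and the right-hand side is at most $6\sqrt d\,h(\sigma,\rho)$. When $r=O(d^2)$, the whole polytope therefore lies within trace distance $O(\sqrt{d^3/n})$ of $\rho$ with probability at least $0.9$. This is the optimal rate for non-adaptive single-copy measurements, even for point estimates~\cite{HHJWY}.

\section{Comparison to Earlier Confidence Regions}\label{sec_comparison}

Suppose that each of $q$ qubits is measured in a uniformly random Pauli basis, so that $d=2^q$ and $k=6^q$.

\begin{proposition}\label{pauli}
For this POVM and $\eps\le1/20$, the following hold.
\begin{enumerate}
\item[(i)] At $\rho=\id/d$, the polytope of~\cite{WSR} with $\eps_i=\eps/k$ satisfies
\[
\liminf_{n\to\infty}\frac{\E\size\Gamma^{\rm WSR}}{\size B_{d^2}(\id/d)}\ge c\,(3/2)^{q/2}.
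\]
\item[(ii)] For the product state $\rho_s=\bigl(\tfrac12(\id+sZ)\bigr)^{\otimes q}$ with $0<s<1$,
\[
\lim_{n\to\infty}\frac{\size B_{d^2}(\rho_s)}{\size B_{d^2}(\id/d)}\le(1-s^2)^{q/8}.
\]
\end{enumerate}
\end{proposition}

\begin{proof} This is shown in Appendix~\ref{appC}. \end{proof}

Fix $\eps$, let $q$ be large, and take $N=5^q$, so that $r=O(d^2)$. Our polytope then has exponentially fewer facets than $\Gamma^{\rm WSR}$, and by part (i) it is also exponentially smaller. At full-rank states, sizes decrease as $n^{-1/2}$. In the high-precision limit, $\Gamma^{\rm WSR}$ thus needs $\Omega((3/2)^q)$ times as many copies to reach the same size.

Part (ii) applies to norm balls whose radius does not depend on the data, such as the ellipsoids of~\cite{GK} and the spectral-norm balls of~\cite{GKKT}. By Theorem~\ref{lower}(i), such a ball has size at least $c\size B_{d^2}(\id/d)$. At $\rho_s$ and for large $n$, it is not truncated by the boundary of $\cS$. It is then larger than our polytope by a factor $\Omega((1-s^2)^{-q/8})$, which is again exponential in $q$.

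\section{Discussion}\label{sec_discussion}

Describing the result of QST by polynomially many linear constraints costs only a constant factor in size. This answers the facet-selection question of~\cite{WSR} up to constants, provided that facets may weight the outcomes by arbitrary real numbers. We have not determined how well groupings of outcomes alone can do.

The constants that our proofs give are large, and we have made no numerical study. We therefore claim no practical gain for one or two qubits, where Corollary~\ref{nested} is the safer choice. The size bounds are proved for exact solutions of Steps~1 and~2. The lower bound for a given number of facets is asymptotic in $n$, whereas Theorem~\ref{main} and Corollary~\ref{optimal} hold at every sample size. Optimality refers to volume, and a single figure of merit chosen in advance can be bounded more tightly by facets dedicated to it.

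Natural next steps would be to avoid splitting the data, to replace the Gaussian directions by explicit ones, and to treat measurements that are chosen adaptively.

\appendix

\section{Proofs of the Upper Bounds}\label{appA}

Put $\beta=\sqrt{m/r}=\sqrt{b/\ell}$ and $\kappa=\sqrt{\ell/m}$. From~\eqref{params} and $N\ge17m$ we have
\begin{equation}\label{relations}
2\le b\le\min\{d,\ell\},\qquad r\ge m,\qquad \kappa\beta=\frac{\sqrt b}{d},\qquad \kappa\sqrt{br}=\ell,\qquad M\ge\max\Bigl\{8m,\frac N3\Bigr\}.
\end{equation}

The first lemma concerns the pilot. It extends the classical leave-one-out bound for Laplace's rule of succession, using a contraction argument familiar from universal portfolios~\cite{BlumKalai}. For mixtures, a bound of the same order in relative entropy is obtained with a different estimator in~\cite{CLMQZ}.

\begin{lemma}\label{pilot}
For every $\rho\in\cS$, $\displaystyle\ \E\sum_i\frac{(p_i(\rho)-p_i(\bar\rho))^2}{p_i(\bar\rho)}\le\frac D{n+1}$.
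\end{lemma}

\begin{proof}
Let $i_1,\dots,i_{n+1}$ be independent outcomes, the first $n$ of which define $\bar\rho$. The functions $u_j(\sigma)=p_{i_j}(\sigma)/p_{i_j}(\rho)$ are affine, are positive in the interior of $\cS$, and equal $1$ at $\rho$. Put
\[
I=\int_\cS\prod_{l=1}^{n+1}u_l\,d\sigma,\qquad I_j=\int_\cS\prod_{l\ne j}u_l\,d\sigma .
\]
For $0<s\le1$, the map $\sigma\mapsto(1-s)\rho+s\sigma$ sends $\cS$ into itself and has Jacobian $s^D$. Hence
\[
\int_\cS\prod_l(1-s+su_l)\,d\sigma\le s^{-D}I,
\]
with equality at $s=1$. Comparing left derivatives at $s=1$ gives $\sum_j(I-I_j)\ge-DI$, that is, $\sum_jI_j/I\le n+1+D$. The $n+1$ summands have the same distribution, and $I_{n+1}/I=p_{i_{n+1}}(\rho)/p_{i_{n+1}}(\bar\rho)$. Therefore
\[
\E\sum_i\frac{p_i(\rho)^2}{p_i(\bar\rho)}=\E\frac{I_{n+1}}I\le1+\frac D{n+1},
\]
which is equivalent to the claim.
\end{proof}

\begin{lemma}\label{weights}
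The program~\eqref{program} is convex and has a minimiser. Every minimiser satisfies
\[
\sum_iw_ia_ia_i^{\mathsf T}=\id,\qquad |a_i|\le\beta\ \text{ for all } i,\qquad\sum_{i:\,w_i>\bar\mu_i}w_i\le r .
\]
\end{lemma}

\begin{proof}
The matrix $F_w$ is invertible by informational completeness. By the Cauchy-Binet formula, $\det F_w$ is a nonnegative combination of the log-convex functions $\prod_{i\in S}w_i^{-1}$ with $|S|=m$, so its logarithm is convex. Up to an additive constant, the objective is at least $\beta^2\max_iw_i-m\log\max_iw_i$, so a minimiser exists.

The first identity follows from the definition of $a_i$. The derivative of the objective with respect to $w_i$ is $\beta^2-|a_i|^2$. At a minimiser it is nonnegative, and it vanishes if $w_i>\bar\mu_i$. Thus $\beta^2\sum_{w_i>\bar\mu_i}w_i\le\sum_iw_i|a_i|^2=m$.
\end{proof}

For $\sigma\in\cS$ define
\[
\mu_i(\sigma)=n\,p_i(\sigma),\qquad x(\sigma)=nF_w^{1/2}(\sigma-\bar\rho),\qquad V(\sigma)=\sum_i\mu_i(\sigma)|a_i|^2 .
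\]
We omit the argument $\sigma$ where it is clear. The definition of $a_i$ and Lemma~\ref{weights} give
\begin{equation}\label{identities}
\mu_i-\bar\mu_i=w_i\,a_i\cdot x,\qquad x=\sum_i(\mu_i-\bar\mu_i)a_i,\qquad|x|^2=\sum_i\frac{(\mu_i-\bar\mu_i)^2}{w_i}.
\end{equation}

\begin{lemma}\label{geometry}
For all $\sigma\in\cS$ and all unit vectors $u\in\R^m$,
\begin{gather}
\sum_i\mu_i\,(u\cdot a_i)^2\le1+\beta|x|,\qquad V\le m\Bigl(1+\frac{|x|}{\sqrt r}\Bigr),\label{variance}\\
n\,h^2(\sigma,\rho)\le2|x(\sigma)|^2+2|x(\rho)|^2+r.\label{hellinger}
\end{gather}
\end{lemma}

\begin{proof}
By~\eqref{identities}, $\mu_i\le w_i(1+|a_i\cdot x|)$. Lemma~\ref{weights} and the Cauchy-Schwarz inequality give
\[
\sum_iw_i|a_i\cdot x|\,(u\cdot a_i)^2\le\beta|x|,\qquad\sum_iw_i|a_i\cdot x|\,|a_i|^2\le\beta\sqrt m\,|x|,
\]
which proves~\eqref{variance}.

If $w_i=\bar\mu_i$, then $(\sqrt{\mu_i}-\sqrt{\bar\mu_i})^2\le(\mu_i-\bar\mu_i)^2/w_i$. For the other indices we use
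\[
(\sqrt{\mu_i}-\sqrt{\bar\mu_i})^2\le|\mu_i-\bar\mu_i|\le\frac{(\mu_i-\bar\mu_i)^2}{w_i}+\frac{w_i}4 .
\]
Summing over $i$ gives $nh^2(\sigma,\bar\rho)\le|x(\sigma)|^2+r/4$. The same bound holds for $\rho$, and the triangle inequality for $h$ gives~\eqref{hellinger}.
\end{proof}

The next lemma is the main step. It shows that a distant state has a good chance of being removed by a single pair of facets. Define the following functions of the data:
\[
\zeta=\sum_i(n_i-\bar\mu_i)a_i,\qquad\hat V=\sum_in_i|a_i|^2,\qquad\Theta=2+\frac{2\hat V}m,\qquad X=4|\zeta|+64\sqrt r\,\Theta .
\]

\begin{lemma}\label{cut}
Fix all $2n$ outcomes, and let $\sigma\in\Gamma_{v^{(0)}}$ satisfy $|x|>X$. Let $\pi$ be the probability, over $g_1$, that $\sigma\in\Gamma_{v^{(1)}}\cap\Gamma_{-v^{(1)}}$. Then
\[
1-\pi\ge\theta:=\frac{e^{-b/32}}{21}\qquad\text{and}\qquad\pi^2\le\frac{\sqrt b\,X}{|x|}.
\]
\end{lemma}

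\begin{proof}
Take logarithms in~\eqref{facet} and use $\log t\le t-1$. This shows that $\sigma\in\Gamma_v$ implies
\begin{equation}\label{linear}
\sum_in_iv_i-\ell\le\sum_i\mu_i(e^{v_i}-1).
\end{equation}
The entries of $v^{(0)}$ lie in $[-1,0]$, where $e^t-1\le t/2$. So~\eqref{linear} gives $V\le2\hat V+2\beta^2\ell=2\hat V+2b\le2\hat V+m$, that is,
\begin{equation}\label{theta}
1+V/m\le\Theta .
\end{equation}
Put $z=\zeta-x=\sum_i(n_i-\mu_i)a_i$. Since $|x|>4|\zeta|$, we have $|z|\ge\frac34|x|$. Let $\psi(t)=e^t-1-t\ge0$ and $\Psi(g)=\sum_i\mu_i\psi(g\cdot a_i)$. For $v_i=g\cdot a_i$, inequality~\eqref{linear} reads
\begin{equation}\label{pass}
g\cdot z\le\ell+\Psi(g).
\end{equation}
We will use that a Gaussian variable $Y$ with mean $A$ and variance $2B$, where $|A|\le1/4$ and $B\le1/4$, satisfies
\begin{equation}\label{gauss}
\E\psi(Y)=\psi(A)+e^A(e^B-1)\le A^2+2B .
\end{equation}

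\emph{First bound.} Let $u=z/|z|$, and let $g$ be whichever of $\pm g_1$ has $g\cdot u\ge0$. Then $g=\kappa(\xi u+G)$, where $\xi$ is the modulus of a standard Gaussian variable and $G$ is an independent standard Gaussian vector in $u^\perp$. Condition on a value $\xi\in[\sqrt b/8,\sqrt b/4]$. By~\eqref{relations},
\[
\kappa\xi\beta\le\tfrac14,\qquad\kappa^2\beta^2\le\tfrac12,\qquad\kappa^2\xi^2\le\tfrac\ell2 .
\]
The variable $g\cdot a_i$ has mean $\kappa\xi\,u\cdot a_i$ and variance at most $\kappa^2|a_i|^2$, so~\eqref{gauss} applies to it. Together with~\eqref{variance}, this gives
\[
\E[\Psi(g)\mid\xi]\le\kappa^2\xi^2(1+\beta|x|)+\kappa^2V\le\frac\ell2+\frac{\kappa\xi|x|}4+\frac{\ell V}m .
\]
By Markov's inequality and~\eqref{theta}, with conditional probability at least $1/2$,
\[
\ell+\Psi(g)\le2\ell\Theta+\tfrac12\kappa\xi|x| .
\]
On the other hand, $g\cdot z\ge\frac34\kappa\xi|x|$, and $\frac14\kappa\xi|x|\ge\ell|x|/(32\sqrt r)>2\ell\Theta$. So~\eqref{pass} fails on this event. The density of $\xi$ is at least $0.79\,e^{-b/32}$ on the chosen interval, whose length is at least $1/8$. Hence $1-\pi\ge\frac1{16}\cdot0.79\,e^{-b/32}\ge\theta$.

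\emph{Second bound.} If $\sigma$ satisfies both facets, then $|g_1\cdot z|\le\ell+\Psi(g_1)+\Psi(-g_1)$. By~\eqref{gauss} with $A=0$ and by~\eqref{theta}, the right-hand side has mean at most $\ell+2\kappa^2V\le2\ell\Theta$. The variable $g_1\cdot z$ is centred Gaussian with standard deviation $\kappa|z|$. For every $t>0$ we therefore have
\[
\pi\le\frac{2\ell\Theta}t+\frac t{\kappa|z|}.
\]
Optimising over $t$ gives $\pi^2\le8\ell\Theta/(\kappa|z|)=8\sqrt{br}\,\Theta/|z|\le\sqrt b\,X/|x|$.
\end{proof}

\noindent{\it Proof of Theorem~\ref{main}.}
\emph{Part (i).} Condition on the first $n$ outcomes and on the $g_j$, so that each $v$ in~\eqref{polytope} is fixed. Then $\E\exp(\sum_in_iv_i)=(\sum_ie^{v_i}p_i(\rho))^n$, and Markov's inequality gives $\Pr[\rho\notin\Gamma_v]\le\eps/N$. There are at most $N$ such events.

\emph{A moment bound.} Put $r'=32X^2+2|x(\rho)|^2+r$ and $\cE_t=\{\sigma\in\cS:|x(\sigma)|\le t\}$. We claim that
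\begin{equation}\label{rprime}
\cE_{4X}\subseteq B_{r'}(\rho)\qquad\text{and}\qquad\E r'\le Cr .
\end{equation}
The inclusion is~\eqref{hellinger}. By~\eqref{identities}, the constraint $w_i\ge\bar\mu_i$ and Lemma~\ref{pilot}, we have $\E|x(\rho)|^2\le D\le r$. Then~\eqref{variance} gives $\E V(\rho)^2\le4m^2$. Conditionally on the first $n$ outcomes, $\zeta$ and $\hat V$ are sums of $n$ independent terms. Their means are $x(\rho)$ and $V(\rho)$, and their total variances are at most $V(\rho)$ and $\beta^2V(\rho)$. Hence
\[
\E|\zeta|^2\le D+2m\le3r,\qquad\E\hat V^2\le4m^2+2m\le5m^2 .
\]
It follows that $\E X^2\le Cr$, which proves~\eqref{rprime}.

\emph{Part (ii).} Fix all outcomes. Since $M\ge me^b/3$, and $e^{31b/32}\ge3b$ for $b\ge2$, we have $\theta M\ge mb/21$. For $\sigma$ as in Lemma~\ref{cut}, the independence of the $g_j$ and the bound $M\ge8m$ give
\[
\Pr\nolimits_g[\sigma\in\Gamma]=\pi^M\le e^{-\theta M/2}\,\pi^{4m}\le\bigl(be^{-b/42}\bigr)^m\Bigl(\frac X{|x|}\Bigr)^{2m}\le\Bigl(\frac{4X}{|x|}\Bigr)^{2m},
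\]
where we used $be^{-b/42}\le42/e<16$. States outside $\Gamma_{v^{(0)}}$ never belong to $\Gamma$. Thus $\Pr_g[\sigma\in\Gamma]\le\min\{1,(4X/|x|)^{2m}\}$ for all $\sigma\in\cS$.

Contracting towards $\bar\rho$ shows that $\vol\cE_{st}\le s^D\vol\cE_t$ for $s\ge1$. Integrating over $\sigma$, we obtain
\[
\E_g\vol\Gamma\le\int_1^\infty2m\,s^{-2m-1}\vol\cE_{4Xs}\,ds\le2\vol\cE_{4X}.
\]
By Jensen's inequality, \eqref{rprime} and~\eqref{doubling}, this implies $\E_g\size\Gamma\le2(r'/r)\size B_r(\rho)$. Averaging over the outcomes proves (ii).

\emph{Part (iii).} We use the net theorem~\cite{BEHW} in the following form. Suppose that a family of sets, each of probability at least $\theta$, induces at most $\Pi$ different subsets on any $2M$ points, and that $M\ge8/\theta$. Then $M$ independent samples meet every set of the family, except with probability at most $2\Pi\,2^{-\theta M/2}$.

Fix all outcomes. To each $\sigma$ as in Lemma~\ref{cut}, associate the set of vectors $g$ for which $\sigma$ violates one of the two corresponding facets. This set has probability at least $\theta$. Since $\tr\sigma=1$, every facet can be written as a homogeneous linear inequality for $\sigma\in\R^m$. By Sauer's lemma, the $4M$ inequalities belonging to $2M$ vectors admit at most $(4eM/m)^m$ patterns of violation.

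Put $y=N/m\ge3000$. Then $4eM/m\le2ey$ and $\theta M\ge my^{31/32}/63\ge8$. The failure probability is therefore at most
\[
2\Bigl(2ey\cdot2^{-y^{31/32}/126}\Bigr)^m\le2\cdot20^{-m}\le e^{-m}.
\]
Outside this event, $\Gamma\subseteq\cE_X\subseteq B_{r'}(\rho)$. By~\eqref{rprime} and Markov's inequality, $r'\le Cr/\eta$ except with probability $\eta$. \qed

\medskip
\noindent{\it Proof of Corollary~\ref{nested}.}
It suffices to show that the $i$th modified facet excludes $\rho$ with probability at most $3\eps_i/4$. Put $p=p_i(\rho)$, and let $Y$ be the count of outcome $i$ among all $2n$ rounds. Let $j$ be the largest value of $Y$ for which the facet excludes $\rho$. If there is no such value, there is nothing to prove. Otherwise the probability in question is at most $\Pr_p[Y\le j]$. If $j=0$, this equals $(1-p)^{2n}\le3\eps_i/4$.

If $j\ge1$, put $f=j/(2n)<p$. The likelihood ratio between the binomial laws with parameters $p$ and $f$ increases with $Y$, so
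\[
\Pr\nolimits_p[Y\le j]\le e^{-2n\,\mathrm{kl}(f\|p)}\Pr\nolimits_f[Y\le j]\le\eps_i\Pr\nolimits_f[Y\le j].
\]
A binomial variable whose mean exceeds $1$ is at least as large as its mean with probability more than $1/4$~\cite{GM}. Letting the parameter decrease to $f$ gives $\Pr_f[Y\ge j+1]\ge1/4$, as required. \qed

\section{Proofs of the Lower Bounds}\label{appB}

\noindent{\it Proof of Theorem~\ref{lower}(i).}
Let $B=B_m(\rho)$. Let $P_\sigma$ be the distribution of the $2n$ outcomes under $\sigma$, and let $Q$ be its average over $\sigma$ uniform in $B$. For $\sigma,\tau\in B$ and $\omega=(\sigma+\tau)/2$,
\[
\E_\sigma\frac{P_\sigma}{P_\omega}=\Bigl(1+\frac12\sum_i\frac{(p_i(\sigma)-p_i(\tau))^2}{p_i(\sigma)+p_i(\tau)}\Bigr)^{2n}\le e^{2nh^2(\sigma,\tau)}\le e^{8m},
\]
where $0/0=0$. Since $B$ is convex, $Q$ is at least $2^{-D}$ times the average of $P_{(\sigma+\tau)/2}$ over $\tau\in B$. Jensen's inequality then gives $\E_\sigma[P_\sigma/Q]\le2^De^{8m}$. Hence $P_\sigma\le AQ$ with probability at least $1/2$, where $A=2^me^{8m}$.

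Now draw $\sigma$ uniformly from $B$ and the data from $P_\sigma$, and put $t=\vol(B)/(5A)$. Bounding $P_\sigma$ by $AQ$ and integrating over $\sigma$ first, we find
\[
\Pr[\sigma\in R,\ \vol R\le t,\ P_\sigma\le AQ]\le\frac{At}{\vol B}=\frac15 .
\]
Therefore $\Pr[\vol R\le t]\le\eps+\frac12+\frac15\le\frac34$. The average of $\E_\sigma\size R$ over $B$ is thus at least $\frac14(5A)^{-1/D}\size B$. This proves the claim, since $m/D\le4/3$. \qed

\medskip
\noindent{\it Proof of Corollary~\ref{optimal}.}
For the stated parameters, $\ell\le2\log(N/m)$ and $\log(N/m)\le7d$, so $r\le14m$. If $\sigma\in B_m(\rho)$, then $B_r(\sigma)\subseteq B_{4r}(\rho)$. Theorem~\ref{main}(ii) and~\eqref{doubling} give $\E_\sigma\size\Gamma\le C\size B_m(\rho)$. Now apply Theorem~\ref{lower}(i). \qed

\medskip
For part (ii), let $\gamma_s$ be the centred Gaussian measure on $\R^D$ with covariance $s\id$. We use the following standard facts.
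\begin{itemize}
\item \v{S}id\'ak's inequality~\cite{Sidak}: the $\gamma_s$-measure of an intersection of origin-symmetric slabs is at least the product of their measures.
\item For a finite set $T\subset\R^D$ and $G\sim\gamma_1$, the variance of $\max_{t\in T}t\cdot G$ is at most $\max_{t\in T}|t|^2$. If $T$ is $\delta$-separated, its mean is at least $c\,\delta\sqrt{\log|T|}$, by Sudakov's inequality. See~\cite{BLM} for both statements.
\item A standard Gaussian variable exceeds $t\ge0$ in modulus with probability at most $e^{-t^2/2}$.
\end{itemize}
Moreover, suppose that $\gamma_s(P)\ge e^{-Cm}$. Then half of this mass lies in a ball $K$ about the origin whose radius depends only on $s$ and $d$. Bounding the Gaussian density by its maximum gives
\begin{equation}\label{tovolume}
\size(P\cap K)\ge c\sqrt s .
\end{equation}
This way of bounding volumes is due to Gluskin~\cite{Gluskin}. For comparison, a Euclidean ball of radius $\sqrt r$ has size at most $C\sqrt{r/m}$.

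\begin{lemma}\label{gaussianpolytope}
Let $\eps\le1/20$ and $17m\le N\le e^{5d}$. There is a number $s\ge c\,r/m$, depending only on $d$, $N$ and $\eps$, with the following property. Every intersection $P\subseteq\R^D$ of at most $N$ half-spaces with $\gamma_1(P)\ge1-3\eps$ satisfies $\gamma_s(P)\ge e^{-Cm}$.
\end{lemma}

\begin{proof}
We may assume $P\ne\R^D$. Let $u$ be the $(1-3\eps)$-quantile of the standard Gaussian distribution, so that $u\ge1$ and $u^2\ge c\log(1/\eps)$. Each half-space contains the ball of radius $u$ about the origin. Hence
\[
P=\{y:\ t\cdot y\le1\text{ for all }t\in T\},\qquad|T|\le N,\qquad|t|\le1/u\ \text{ for } t\in T .
\]
The variable $\max_{t\in T}t\cdot G$ has median at most $1$ and variance at most $1$, so its mean is at most $2$. Put $\delta=C_1/\sqrt{\log d}$ with a large universal constant $C_1$. By Sudakov's inequality, a maximal $\delta$-separated subset of $T$ has at most $d$ elements.

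If $\delta<1/u$, let $T_0$ be such a subset. Otherwise let $T_0=\{0\}$. In both cases, each $t\in T$ can be written as $t_0+t'$ with $t_0\in T_0$ and $|t'|\le\delta':=\min\{\delta,1/u\}$. Consequently, $P$ contains the intersection of the slabs $|t_0\cdot y|\le\frac12$ and $|t'\cdot y|\le\frac12$.

Let $s_1=1/(8\delta'^2\log(N/m))$. Each of the at most $N$ slabs of the second kind has $\gamma_{s_1}$-measure at least $1-m/N$. Nontrivial slabs of the first kind occur only if $\delta'=\delta$. In that case $s_1\le C\log d$, so each has measure at least $c/\sqrt{\log d}$. \v{S}id\'ak's inequality gives
\[
\gamma_{s_1}(P)\ge(1-m/N)^N\bigl(c/\sqrt{\log d}\bigr)^d\ge e^{-Cm}.
\]
Take $s=\max\{1,s_1\}$. Then $\gamma_s(P)\ge e^{-Cm}$ in either case. Finally, $\delta'^{-2}\ge c\log(m/\eps)$ and $\log(N/m)\le5b$, so
\[
s\ge c\Bigl(1+\frac{\log(m/\eps)}{\log(N/m)}\Bigr)=\frac{c\,\ell}{\log(N/m)}\ge\frac{c\,r}{5m}.\qedhere
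\]
\end{proof}

\noindent{\it Proof of Theorem~\ref{lower}(ii).}
For a full-rank state $\sigma$, the Fisher information is the quadratic form
\[
J_\sigma(\Delta)=\sum_i\frac{\tr(E_i\Delta)^2}{p_i(\sigma)}
\]
on traceless Hermitian operators. It is positive definite. We may shrink $U$ to an open ball whose closure consists of full-rank states and on which $J_\sigma\le2J_\rho$.

Draw $\sigma$ uniformly from $U$, and then draw the data. By the Bernstein-von Mises theorem~\cite[Theorem~10.1]{vdV}, the total variation distance between the posterior and a certain Gaussian measure tends to zero in probability. This Gaussian has inverse covariance $2nJ_\sigma$, and its centre converges to $\sigma$. The hypotheses of the theorem hold because the model is a smooth identifiable multinomial model with positive probabilities.

The posterior probability of the complement of $R_n$ has mean at most $\eps$. It is therefore at most $2\eps$ with probability at least $1/2$. Pass to coordinates in which the Gaussian is $\gamma_1$. With probability at least $1/2-o(1)$, we then have $\gamma_1(R_n)\ge1-3\eps$, and the ball $K$ of~\eqref{tovolume} lies inside $\cS$. On this event, Lemma~\ref{gaussianpolytope} and~\eqref{tovolume} give, in the original coordinates,
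\[
\size R_n\ge c\size\{\Delta:2nJ_\sigma(\Delta)\le r\}\ge c\size\{\Delta:4nJ_\rho(\Delta)\le r\}.
\]
Since $h^2(\rho+\Delta,\rho)=\frac14J_\rho(\Delta)(1+o(1))$ as $\Delta\to0$, the last ellipsoid has size $(\frac14+o(1))\size B_r(\rho)$. Taking expectations completes the proof. \qed

\section{Pauli Measurements}\label{appC}

\noindent{\it Proof of Proposition~\ref{pauli}.}
\emph{Part (i).} Use coordinates $y\in\R^D$ centred at $\rho=\id/d$ in which $2nJ_\rho(\sigma-\rho)=|y|^2$. In these coordinates, $B_m(\rho)$ converges to a ball of radius $\sqrt{8m}$, whose size is at most $C$.

Divide the $i$th inequality of $\Gamma^{\rm WSR}$, written as an upper bound on $p_i(\sigma)-1/k$, by the standard deviation of $f_i$. A second-order expansion of $\mathrm{kl}$ turns it into
\[
t_i\cdot y\le\lambda+\xi_i,\qquad\lambda=\sqrt{2\log(k/\eps)}\ge3,
\]
where each $\xi_i$ is asymptotically standard Gaussian. The vectors $t_i$ do not depend on $n$ and satisfy $\sum_it_it_i^{\mathsf T}=\frac k{k-1}\id$. Local Clifford unitaries permute the POVM elements transitively and preserve $J_\rho$, so $|t_i|^2=D/(k-1)$.

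By the union bound, all right-hand sides are at least $1/\lambda$, except with probability $e\eps/2+o(1)$. By Markov's inequality, at most $2k(\eps/k)^{0.36}$ of them are smaller than $0.4\lambda$, except with probability $1/4+o(1)$. For large $n$, both properties hold with probability at least $2/3$.

Let $s=(k-1)/(16D)$, so that $t_i\cdot y$ has variance $1/16$ under $\gamma_s$. The slab $|t_i\cdot y|\le0.4\lambda$ has measure at least $1-\eps/k$, and the slab $|t_i\cdot y|\le1/\lambda$ has measure at least $1/\lambda$. By \v{S}id\'ak's inequality, the intersection of the half-spaces has $\gamma_s$-measure at least
\[
(1-\eps)\exp\bigl(-2k(\eps/k)^{0.36}\log\lambda\bigr)\ge e^{-Ck^{3/4}}\ge e^{-Cm}.
\]
Here we used that $(\eps/k)^{0.11}\log\lambda$ is bounded and that $6^{3/4}<4$. For large $n$, the state space contains the ball $K$ of~\eqref{tovolume}. The polytope then has size at least $c\sqrt s\ge c\,(3/2)^{q/2}$, which proves (i).

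\emph{Part (ii).} Extend $J_\rho$ by the same formula to all Hermitian operators, and regard it as an $m\times m$ matrix. For one qubit, $\rho=\frac12(\id+sZ)$ and $\Delta=\frac12(t\id+xX+yY+zZ)$, a direct calculation gives
\[
J_\rho(\Delta)=t^2+\frac13\Bigl(x^2+y^2+\frac{(z-st)^2}{1-s^2}\Bigr).
\]
The determinant is thus proportional to $(1-s^2)^{-1}$. For $q$ qubits, $J_{\rho_s}$ is the $q$th tensor power of this matrix, so
\[
\frac{\det J_{\rho_s}}{\det J_{\id/d}}=(1-s^2)^{-q4^{q-1}}.
\]
The determinant of the restriction of $J_\rho$ to the traceless operators equals $\det J_\rho\cdot\tr(J_\rho^{-1}\id)/d$. Since $J_\rho\rho=\sum_iE_i=\id$, the second factor is $1/d$ for every $\rho$. The ratio of the sizes of the two Hellinger balls therefore converges to $(1-s^2)^{q4^{q-1}/(2D)}\le(1-s^2)^{q/8}$. \qed

\end{document}
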